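# Which Fairness Criteria Survive Data Bias? A Classification and the Exact Cost of Labeling Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness constraint is imposed on recorded data, but it is meant to hold on the true population. Liao and Naghizadeh showed that when qualified members of one group are mislabeled at random, training under Demographic Parity or True Positive Rate Parity still gives a fair rule, while training under False Positive Rate Parity does not. We settle this question for every parity criterion defined by an analytic function of the confusion matrix, for four types of bias, and for all learning algorithms. Either the bias leaves the set of fair rules unchanged, or any algorithm that guarantees fairness can be forced to lose a constant amount of utility, however small the bias. Under random mislabeling, we find the exact worst-case loss for the two surviving criteria above, and give a learner that reduces it by a factor of four over a range of parameters. For False Positive Rate Parity and Equalized Odds, and for True Positive Rate Parity under feature-dependent errors, we determine the exact small-bias tradeoff between tolerated unfairness and lost utility.

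## 1 Introduction

Lenders and employers who automate their decisions often require a statistic, such as the selection rate or an error rate, to agree across demographic groups. They check this requirement on historical records, which may contain wrong labels or omit qualified people. A rule that passes the check may therefore fail it once deployed.

Liao and Naghizadeh (2023), henceforth LN, studied a firm that trains on such records as if they were correct. Their main result (LN, Proposition 1) concerns two groups with scalar scores, where the qualified agents of one group are mislabeled at a constant rate. It states that the acceptance thresholds rise. Demographic Parity (DP) and True Positive Rate Parity (TPR) are preserved, at some loss of utility. False Positive Rate Parity (FPR) is violated, and its utility can move in either direction. This leaves open which other criteria are preserved, how large the losses are, and whether a better algorithm could avoid the failures.

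*We determine which criteria any algorithm can enforce from biased data, and what enforcing them costs.*

**Overview of our findings and contributions.** Let $1-\beta$ bound the rate of bias. Regret means utility lost relative to the best fair rule on the true population.

*(1) A classification of criteria.* The selection, true positive and false positive rates form a coordinate system for confusion matrices, and each type of bias moves particular coordinates. A criterion survives if and only if it ignores those coordinates. Otherwise, every algorithm that guarantees the criterion has worst-case regret bounded away from zero as $\beta\to1$ (Theorem 1).

*(2) The exact cost of the criteria that survive.* We compute the worst-case regret of DP and TPR, both for the firm studied by LN and for the best possible learner. A quadratic penalty holds the regret to one quarter of the uncertainty in the labels, for any features and any number of groups (Theorem 2).

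*(3) The exact tradeoff for criteria that fail.* Under constant-rate mislabeling, the limiting regret of FPR and Equalized Odds (EO) falls linearly with the tolerated violation. Under feature-dependent mislabeling TPR also fails, and its regret follows a square-root law (Theorem 3).

*(4) Sharp bounds and a correction for FPR.* We bound how far the utility of LN's firm can rise or fall. We also show that their claim that both thresholds rise is false for FPR (Proposition 1).

**Related work.** Blum and Stangl (2020) showed that TPR constraints can recover the optimal classifier from biased data in a stylized model. Sharma and Deshpande (2024) extended this to more general distributions under noise or robustness conditions. They also proved that this bias model preserves the set of TPR-fair classifiers. Asiaee and Aryan (2026) showed that EO is invariant under changes in group prevalence, whereas DP and predictive parity generally cannot hold at two different prevalences. The sufficiency half of our classification is thus known for the familiar criteria. We add necessity over all analytic criteria, a utility lower bound for all learners, and exact regret formulas.

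The closest quantitative results concern adversarial corruption. Konstantinov and Lampert (2022) and Celis, Mehrotra, and Vishnoi (2021) prove lower bounds for learners restricted to given hypothesis classes. Blum, Okoroafor, Saha, and Stangl (2024) allow randomization and find the order of the accuracy loss for several criteria, with fairness required on the *corrupted* distribution. Their constant lower bounds for EO and predictive parity use a group small enough for the adversary to overwhelm. We require fairness on the true population, allow all policies, and hold group sizes fixed while the corruption within each group tends to zero.

Appendix B discusses further work and credits the techniques we borrow.

## 2 Problem Setting

We extend the model of LN. Appendix C lists the main symbols.

**The agents.** A *population* $\mathcal D$ is the law of a feature $X$ in any measurable space, a group $G$ in a finite set, and a qualification $Y\in\{0,1\}$. Group $g$ has share $n_g>0$, qualification rate $\alpha_g\in(0,1)$, and qualification profile $\gamma_g(x)=\mathbb P(Y=1\mid X=x,G=g)$.

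A population is *regular* if it has two groups $a,b$, the feature is real with a positive $C^1$ density in each group, and each $\gamma_g:\mathbb R\to(0,1)$ is $C^1$ and strictly increasing. Regular populations satisfy the monotone likelihood ratio assumption of LN.

**The firm.** A policy accepts an agent with probability $\pi_g(x)\in[0,1]$. In group $g$ it has true positive rate $t_g$, false positive rate $f_g$, and selection rate $s_g=\alpha_gt_g+(1-\alpha_g)f_g$. Accepting a qualified agent earns $1-c$ and accepting an unqualified one costs $c$, where $c\in(0,1)$. The utility is

$$U(\pi)=\mathbb E[\pi(\gamma-c)]=\sum_g(A_gt_g-B_gf_g),\qquad A_g=(1-c)n_g\alpha_g,\quad B_g=cn_g(1-\alpha_g).$$

We write $A=\sum_gA_g$ and $B=\sum_gB_g$.

A *criterion* is a continuous map $\Phi(\alpha,t,f)$ from $(0,1)\times[0,1]^2$ to $\mathbb R^d$ that is real-analytic on $(0,1)^3$. We also allow the corners $t=f=0$ and $t=f=1$ to be removed from the domain. The *violation* of a policy is

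$$\max_{g,g'}\|\Phi(\alpha_g,t_g,f_g)-\Phi(\alpha_{g'},t_{g'},f_{g'})\|_\infty,$$

taken to be infinite if undefined. A policy is *fair* if its violation is zero. DP, TPR, FPR and EO correspond to $\Phi=s$, $t$, $f$ and $(t,f)$. Parity of predictive values, accuracy, $F$-scores or Matthews correlation is covered too.

Let $V(\mathcal D)$ be the supremum of $U$ over fair policies. The *regret* of $\pi$ on $\mathcal D$ is $V(\mathcal D)-U(\pi)$.

On the convex set $\Omega=\{0<f<s<t<1\}$ we have $\alpha=(s-f)/(t-f)$, so $\Phi$ is an analytic function of $(s,t,f)$ there. We say that $\Phi$ *ignores* one of these three coordinates if the corresponding partial derivative vanishes throughout $\Omega$. Otherwise it *uses* that coordinate.

**Dataset biases.** The firm sees a recorded population $\hat{\mathcal D}$, and hats denote quantities computed on it. We consider four types of bias on a group, each with a *retention* $\beta\in(0,1]$.

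- **Type I.** Each qualified agent keeps its label with probability $\beta$ and is otherwise recorded as unqualified. This is the main model of LN.
- **Type II.** Each unqualified agent keeps its label with probability $\beta$ and is otherwise recorded as qualified.
- **Type III.** Each qualified agent stays in the data with probability $\beta$ and is otherwise omitted.
- **Type IV.** As in Type I, but the label is kept with a feature-dependent probability $r(x)\in[\beta,1]$.

A *plug-in policy* maximizes $\hat U$ among the policies that are fair on $\hat{\mathcal D}$. This is the rule that LN analyze.

We also consider a firm that knows $\hat{\mathcal D}$, the type of bias, and that the retention is at least $\beta$. Unless stated otherwise, there are two groups and only $b$ is biased. A population is *consistent* if it could have produced $\hat{\mathcal D}$ in this way. In particular, $\hat{\mathcal D}$ itself is consistent. A policy is *$\varepsilon$-safe* if its violation is at most $\varepsilon$ on every consistent population. The best guarantee available to any learner is

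$$R_\varepsilon(\hat{\mathcal D})=\inf\ \sup_{\mathcal D\text{ consistent}}\big(V(\mathcal D)-\mathbb E\,U_{\mathcal D}(\pi)\big),$$

where the infimum is over finite lotteries of $\varepsilon$-safe policies $\pi$.

## 3 Analytical Results

We first record how each bias changes the rates of a fixed policy. Identities of this kind are standard; see, for example, Sharma and Deshpande (2024). Proofs of all results are in Appendix D.

**Lemma 1 (Coordinates moved by each bias).** *In the biased group:*

| Type | Unchanged | Moved |
|---|---|---|
| I | $s,t$ | $\hat f=f+\frac{(1-\beta)\alpha}{1-\beta\alpha}(t-f)$ |
| II | $s,f$ | $\hat t=t-\frac{(1-\beta)(1-\alpha)}{1-\beta(1-\alpha)}(t-f)$ |
| III | $t,f$ | $\hat s=s-\frac{(1-\beta)\alpha(1-\alpha)}{1-\alpha+\beta\alpha}(t-f)$ |
| IV | $s$ | $f$, and $\hat t=t+\frac{\mathrm{Cov}(r,\pi\mid Y=1)}{\mathbb E[r\mid Y=1]}$ |

### 3.1 Classification of Robust Criteria

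Call $\Phi$ *robust* to a set of bias types if it ignores every coordinate that they move. Our main result shows that this condition decides whether the criterion can be enforced.

**Theorem 1.** *Fix a criterion $\Phi$, a cost $c$, and a nonempty set $\mathcal T$ of bias types.*

*(i) Suppose $\Phi$ is robust to $\mathcal T$. Let $\hat{\mathcal D}$ arise from any population $\mathcal D$ by finitely many biases from $\mathcal T$, on any groups. Then every policy has the same violation on $\mathcal D$ and $\hat{\mathcal D}$. Every plug-in policy is fair on $\mathcal D$ and has regret at most $2\,\mathrm{TV}(\mathcal D,\hat{\mathcal D})$.*

*Suppose instead that $\Phi$ is not robust to $\mathcal T$, and fix any shares $n_a,n_b$. Then there are $\kappa>0$, $\beta_0<1$, and biases $T_\beta$ on group $b$, of a type in $\mathcal T$ and with retention $\beta$, such that the following hold.*

*(ii) For every $\beta\in[\beta_0,1)$, some regular population has an almost surely unique plug-in policy under $T_\beta$, and that policy is unfair.*

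*(iii) There is a single regular population $\mathcal D$, whose unconstrained optimal policy is fair, with this property. For every $\beta\in[\beta_0,1)$, each policy with violation at most $\kappa(1-\beta)$ on both $\mathcal D$ and $T_\beta\mathcal D$ has regret at least $\kappa$ on $\mathcal D$.*

Part (iii) applies to every learner, with any sample size. Data from $T_\beta\mathcal D$ could be a biased record of $\mathcal D$ or a correct record of $T_\beta\mathcal D$. Suppose a learner meets the tolerance $\kappa(1-\beta)$ with probability at least $2/3$ in each case. It then meets both requirements with probability at least $1/3$. Regret on $\mathcal D$ is never negative, so its expected regret is at least $\kappa/3$, whatever the value of $\beta\in[\beta_0,1)$.

Combining the theorem with Lemma 1 gives the full list.

**Corollary 1.** *The criteria that survive are exactly those that, on $\Omega$, have the following form.*

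| Biases | Surviving criteria |
|---|---|
| I | functions of $(s,t)$ |
| II | functions of $(s,f)$ |
| III | functions of $(t,f)$ |
| I and II together, or IV alone | functions of $s$ |
| I and III | functions of $t$ |
| II and III | functions of $f$ |
| I, II and III | constants |

Thus each of DP, TPR and FPR is the strongest criterion that survives a particular pair of biases. Predictive parity and accuracy parity survive none of the four types. The robustness of TPR found by LN depends on the mislabeling rate being independent of the features.

### 3.2 Impacts of Labeling Biases on Robust Criteria

LN show that Type I bias cannot raise the utility under DP or TPR. We determine how much can be lost, and how much of that loss is avoidable.

**Theorem 2.** *(i) Suppose the biases are of Types I, II or IV, on any number of groups, and $\Phi$ is robust to them. If every consistent profile satisfies $\gamma^-\le\gamma\le\gamma^+$, where $\gamma^\pm$ take values in $[0,1]$, then*

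$$R_0(\hat{\mathcal D})\le\tfrac14\,\mathbb E[\gamma^+-\gamma^-].$$

*When $\Phi$ is DP or TPR, a single policy meets this bound, namely any fair policy that maximizes*

$$H(\pi)=\mathbb E\big[(\gamma^+-c)\pi-\tfrac12(\gamma^+-\gamma^-)\pi^2\big].$$

*For the remaining parts, let $\Phi$ be DP or TPR, let group $b$ have Type I bias, and fix $n_a,n_b,c$ and $\beta<1$.*

*(ii) The supremum of the plug-in regret over regular populations is*

$$\min\Big\{n_b(1-\beta),\ \frac{c(1-\beta)}{\beta},\ 1-c\Big\}.$$

*(iii) Put $h=n_ap+n_bq$ and $\hat h=n_ap+\beta n_bq$. With $0/0=0$,*

$$\sup_{\hat{\mathcal D}\text{ regular}}R_0(\hat{\mathcal D})=\max_{p,q\in[0,1]}\frac{(h-c)_+(c-\hat h)_+}{h-\hat h}.$$

*This equals $n_b(1-\beta)/4$ whenever $n_b\frac{1+\beta}2\le c\le n_a+n_b\frac{1+\beta}2$.*

For $n_b\frac{1+\beta}2\le c\le n_a+\beta n_b$, the plug-in rule is therefore suboptimal by a factor of exactly four. Part (i) also gives DP the bound $n_b(1-\beta)/4$ under Type IV bias. In this range, feature dependence adds nothing to the worst-case cost of DP.

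### 3.3 Impacts of Labeling Biases on Non-Robust Criteria

We begin with the plug-in rule.

**Proposition 1.** *Let $\Phi$ be FPR or EO, and let group $b$ have Type I bias with $\beta<1$. Using the true parameters, put $\eta=\frac{(1-\beta)\alpha_b}{1-\beta\alpha_b}$ and $\delta=(1-\beta)n_b\alpha_b$.*

*(i) Every plug-in policy $\hat\pi$ satisfies, on the true population,*

$$0\le f_a-f_b\le\eta,\qquad-\eta B_b\le V(\mathcal D)-U(\hat\pi)\le\delta+\eta B_a.$$

*(ii) The bound $\eta$ and both bounds on the regret are attained in some instances.*

*(iii) Under FPR, there are Gaussian populations with $\gamma_b\le\gamma_a$ in which the bias strictly lowers the threshold of group $a$.*

Part (iii) is a counterexample to the FPR case of LN, Proposition 1(i). Accepting a mislabeled agent from group $b$ is recorded as a false positive. The firm may match these by accepting more unqualified agents from group $a$.

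We now allow any learner. Theorem 1 suggests measuring the tolerance in units of $1-\beta$, and at this scale the tradeoff has an exact limit.

**Theorem 3.** *Fix $c$, the shares $n_a,n_b$, and the recorded qualification rates $\alpha_a,\alpha_b$, and compute $A_g,B_g$ from them. Taking the supremum over all recorded populations with these parameters,*

$$\sup_{\hat{\mathcal D}}R_{\sigma(1-\beta)}(\hat{\mathcal D})=\rho(\sigma)+O(1-\beta)\qquad\text{as }\beta\to1,$$

*uniformly in $\sigma\ge0$. With $\sigma_0=\frac{\alpha_b}{2(1-\alpha_b)}$, the function $\rho$ is as follows.*

*(i) For FPR under Type I bias, $\rho(\sigma)=\min\{A_b,B\}\,(1-\sigma/\sigma_0)_+$.*

*(ii) For EO under Type I bias, $\rho(\sigma)=\min\{A,B\}\,(1-\sigma/\sigma_0)_+$.*

*(iii) For TPR under Type IV bias,*

$$\rho(\sigma)=\sup_{0<\tau<1}\Big(1-\frac{\sigma}{\tau(1-\tau)}\Big)_+\big(\min\{A\tau,\ B_b\tau,\ B-A(1-\tau)\}\big)_+ .$$

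*If $A\le B$, so that accepting everyone is not profitable, this is $\min\{A,B_b\}\,(1-2\sqrt\sigma)_+$.*

The quantity $\min\{A,B\}$ is the entire advantage of a perfect classifier over the best constant decision. An exact guarantee of EO can forfeit all of it. The critical tolerance $\sigma_0(1-\beta)$ is asymptotically half of the worst plug-in violation $\eta$.

## 4 Numerical Illustration

We evaluate the formulas at the FICO parameters used by LN: $n_b=0.12$, $\alpha_a=0.76$, $\alpha_b=0.34$ and $c=10/11$. The figures are worst cases from the theorems, not experiments on the FICO scores.

At $\beta=0.8$, Theorem 2 gives a plug-in regret of $0.024$ and an optimal regret of $0.006$. For Theorem 3, the table gives $\rho(\sigma)$ as a fraction of the utility $A\approx0.0645$ of a perfect classifier.

| $\sigma$ | 0 | 0.04 | 0.16 | 0.25 |
|---|---|---|---|---|
| FPR, Type I | 0.057 | 0.049 | 0.022 | 0.002 |
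| EO, Type I | 1 | 0.845 | 0.379 | 0.029 |
| TPR, Type IV | 1 | 0.6 | 0.2 | 0 |

## 5 Conclusion

Whether a parity criterion can be enforced from biased data depends only on which of three rates it uses. If it ignores the rates that the bias moves, fairness is exact and the regret vanishes with the bias. Otherwise no algorithm can guarantee both. In the cases covered by Theorems 2 and 3, our formulas show how much tolerance or utility a firm must be prepared to give up.

## References

- Asiaee, A.; Aryan, K. 2026. Fairness under group-conditional prior probability shift: Invariance, drift, and target-aware post-processing. arXiv:2602.05144.
- Blum, A.; Okoroafor, P.; Saha, A.; Stangl, K. 2024. On the vulnerability of fairness constrained learning to malicious noise. *AISTATS*. arXiv:2307.11892.
- Blum, A.; Stangl, K. 2020. Recovering from biased data: Can fairness constraints improve accuracy? *FORC*. arXiv:1912.01094.
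- Celis, L. E.; Mehrotra, A.; Vishnoi, N. K. 2021. Fair classification with adversarial perturbations. *NeurIPS*.
- Fawkes, J.; Fishman, N.; Andrews, M.; Lipton, Z. C. 2024. The fragility of fairness: Causal sensitivity analysis for fair machine learning. *NeurIPS*. arXiv:2410.09600.
- Fogliato, R.; Chouldechova, A.; G'Sell, M. 2020. Fairness evaluation in presence of biased noisy labels. *AISTATS*. arXiv:2003.13808.
- Konstantinov, N.; Lampert, C. H. 2022. Fairness-aware PAC learning from corrupted data. *JMLR*. arXiv:2102.06004.
- Liao, Y.; Naghizadeh, P. 2023. Social bias meets data bias: The impacts of labeling and measurement errors on fairness criteria. *AAAI*. arXiv:2206.00137.
- Manski, C. F. 2007. Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics* 139.
- Menon, A. K.; van Rooyen, B.; Ong, C. S.; Williamson, R. C. 2015. Learning from corrupted binary labels via class-probability estimation. *ICML*.
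- Sharma, M.; Deshpande, A. 2024. How far can fairness constraints help recover from biased data? *ICML*. arXiv:2312.10396.
- Wang, J.; Liu, Y.; Levy, C. 2021. Fair classification with group-dependent label noise. *FAccT*. arXiv:2011.00379.

# Appendix

## A Discussion, Limitations, and Future Work

**What the firm knows.** The lower bounds assume that the firm knows only a lower bound on the retention. Side information can change the answer. For example, knowing the true qualification rate, or knowing that the true profile approaches one, identifies the Type I retention. Theorem 3 indicates how valuable such information can be.

**Limitations and future work.** Our upper bounds are stated for populations and do not include sampling error. Theorem 3 is exact only up to $O(1-\beta)$, and its supremum includes non-regular populations. We do not treat feature measurement errors, score calibration or individual fairness.

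## B Additional Related Work

Fogliato, Chouldechova, and G'Sell (2020) and Fawkes et al. (2024) bound the true disparity of a given classifier under label bias. We optimize over classifiers subject to such bounds. Wang, Liu, and Levy (2021) correct fairness constraints using known or estimated noise rates. Menon et al. (2015) study the analogous question of which performance measures are immune to label corruption.

We borrow three techniques. Indistinguishable populations give lower bounds for fair learning in Konstantinov and Lampert (2022). Mixing a classifier with a constant decision to restore parity is used by Blum et al. (2024). The two-point lottery in Theorem 2(iii) is the minimax-regret rule of Manski (2007). Theorem 2(i) extends the resulting factor $1/4$ to arbitrary constraint sets, where decisions cannot be made one feature value at a time.

## C Summary of Notation

| Symbol | Meaning |
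|---|---|
| $n_g,\alpha_g,\gamma_g$ | share, qualification rate and profile of group $g$ |
| $s_g,t_g,f_g$ | selection, true positive and false positive rates |
| $A_g,B_g$ | gain from accepting all qualified, and cost of accepting all unqualified, agents of $g$ |
| $U,V$ | utility of a policy; best utility of a fair policy |
| $\beta$ | retention |
| $R_\varepsilon$ | minimax regret over $\varepsilon$-safe policies |

## D Proofs for Section 3

### D.1 Proof of Lemma 1

Label flips do not change the law of $X$, so Types I, II and IV preserve $s$. Under Type IV, the recorded qualified agents have the law of the qualified agents reweighted by $r$. Hence $\hat t=\mathbb E[r\pi\mid Y=1]/\mathbb E[r\mid Y=1]$, which is the stated formula.

Type I is the case $r=\beta$. It gives $\hat t=t$ and $\hat f=\big((1-\alpha)f+(1-\beta)\alpha t\big)/(1-\beta\alpha)$. Type II is symmetric. Type III preserves the laws of $X$ given $Y$, and replaces $\alpha$ by $\beta\alpha/(1-\alpha+\beta\alpha)$ in $s=f+\alpha(t-f)$. ∎

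Each bias moves the law of $(X,Y)$ within the biased group by at most $1-\beta$ in total variation. It leaves the laws within other groups unchanged.

### D.2 Preliminaries

For DP, TPR, FPR and EO, the fair policies form a nonempty, closed, bounded, convex subset of $L^2$. Optimal fair policies therefore exist, by weak compactness.

On a regular population, optimal DP, TPR and FPR policies are almost surely threshold policies, with thresholds in $[-\infty,\infty]$. Indeed, by the Neyman–Pearson lemma, any other policy on a group is strictly improved by the threshold policy with the same constrained rate.

Optimal FPR and EO policies satisfy $t_g\ge f_g$. Otherwise we could replace $\pi_g$ by the constant $f_g$, in both groups for EO. This would preserve fairness and increase utility.

**Lemma 2 (Repair).** *Consider two groups $g,g'$.*

*(a) If $t_g-t_{g'}=v\ge0$, TPR can be restored at a loss of at most $A_gv$.*

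*(b) If $f_{g'}-f_g=v\ge0$, FPR can be restored at a loss of at most $B_gv$. If also $t_g=t_{g'}\ge f_{g'}$, the same holds for EO.*

*Proof.* Assume $v>0$. For (a), multiply $\pi_g$ by $t_{g'}/t_g$, which does not increase $f_g$. For FPR, mix $\pi_g$ with the constant $1$ until $f_g=f_{g'}$, which does not decrease $t_g$. For EO, mix it with the constant $t_g$ instead, which leaves $t_g$ unchanged. ∎

**Lemma 3 (Realizing a confusion matrix).** *Let $\gamma:\mathbb R\to(0,1)$ be continuous and strictly increasing. Let $s\in(0,1)$ and $\inf\gamma<p_0<c<p_1<\sup\gamma$. Then $X$ can be given a smooth positive density under which*

$$\mathbb P(\gamma\ge c)=s,\qquad\mathbb E[\gamma\mid\gamma\ge c]=p_1,\qquad\mathbb E[\gamma\mid\gamma<c]=p_0.$$

*Proof.* Start with $\xi$ times the standard normal density. On the half-line $\{\gamma>c\}$ we must still supply mass $s-O(\xi)$ and $\gamma$-integral $sp_1-O(\xi)$. For small $\xi$, the required mean of $\gamma$ lies in $(c,\sup\gamma)$. Smooth bumps supported in this half-line have means arbitrarily close to either endpoint of that interval. A nonnegative combination of two bumps thus supplies both quantities. Treat $\{\gamma<c\}$ in the same way. ∎

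### D.3 Proof of Theorem 1

*Part (i).* It suffices to show that one bias leaves the value of $\Phi$ in the biased group unchanged.

A bias of Type I, II or III acts on $(\alpha,t,f)$ by a continuous map $S$ that is analytic from $(0,1)^3$ into itself. By Lemma 1, $S$ preserves the sign of $t-f$. It sends $(t,f)$ to $(0,0)$ or $(1,1)$ if and only if $(t,f)$ is that corner. Since $\Omega$ is convex and $\Phi$ ignores the moved coordinate, $\Phi\circ S=\Phi$ on the part of the open cube where $t>f$. The identity extends to the open cube by analyticity, and to the whole domain by continuity.

For Type IV, $\Phi$ ignores $t$ and $f$, so $\Phi=\psi(s)$ on $\Omega$. Evaluating along $t=(1+s)/2$, $f=s/2$ shows that $\psi$ is analytic. Hence $\Phi=\psi(\alpha t+(1-\alpha)f)$ on the open cube. By continuity, $\Phi$ is a function of $s$ on its whole domain, and Type IV preserves $s$.

The fair policies on $\mathcal D$ and $\hat{\mathcal D}$ therefore coincide. Since $\pi(Y-c)$ lies in an interval of length one, $|U-\hat U|\le\mathrm{TV}(\mathcal D,\hat{\mathcal D})$. The regret bound follows.

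*Setup for parts (ii) and (iii).* We choose $T_\beta$ and a coordinate $z$ that $\Phi$ uses.

- If a type among I–III in $\mathcal T$ moves a used coordinate, take that type and coordinate.
- Otherwise Type IV is in $\mathcal T$. If $\Phi$ uses $f$, take $r=\beta$, which is Type I, and $z=f$.
- In the remaining case, $\Phi$ uses $t$ and ignores $f$. Take $z=t$ and $r=\beta+(1-\beta)\ell$, where $\ell(x)=1/(1+e^{-x})$.

In every case, $z$ is the only used coordinate that $T_\beta$ moves.

Let $\phi$ be a component of $\Phi$ with $\partial_z\phi\not\equiv0$. On $\Omega$, put $p_1=\alpha t/s$ and $p_0=\alpha(1-t)/(1-s)$. Both lie in $(0,1)$, and $(s,p_0,p_1)$ determines $(s,t,f)$. The open set $\{p_0<c<p_1\}$ contains every point with $\alpha=c$, so it is nonempty. By analyticity it contains a point $m^*$ with $\partial_z\phi(m^*)\ne0$.

Choose an open box $W$ around $m^*$, with closure in $\Omega$, on which $|\partial_z\phi|\ge\kappa_1>0$. Let $m$ and $\hat m$ be the true and recorded rates $(s,t,f)$ of a policy in group $b$. If both lie in $W$, the mean value theorem gives

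$$|\phi(\hat m)-\phi(m)|\ge\kappa_1|\hat z-z|.\tag{1}$$

*Part (iii).* Give both groups the profile $\ell$ and the density that Lemma 3 provides for $m^*$. The unconstrained optimum $\pi^*=\mathbf 1\{\ell\ge c\}$ has rates $m^*$ in both groups, so it is fair. Any policy has regret $\mathbb E\big[|\pi-\pi^*|\,|\ell-c|\big]$. Hence, for every $\xi>0$,

$$\mathbb E|\pi-\pi^*|\le\frac{\text{regret}}{\xi}+\mathbb P(|\ell-c|<\xi).$$

Policies of small regret are thus close to $\pi^*$ in $L^1$. Together with the total variation bound in D.1, this gives $\kappa_0>0$ and $\beta_0<1$ such that $m,\hat m\in W$ whenever the regret is below $\kappa_0$ and $\beta\ge\beta_0$.

After decreasing $\kappa_0$, all such policies also satisfy $|\hat z-z|\ge\kappa_2(1-\beta)$ for a constant $\kappa_2>0$. For Types I–III, this holds because $t-f$ is bounded below on $W$ and each coefficient in Lemma 1 is at least $(1-\beta)\alpha(1-\alpha)$. In the remaining case,

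$$\mathrm{Cov}(r,\pi\mid Y=1)=(1-\beta)\,\mathrm{Cov}(\ell,\pi\mid Y=1).$$

The last covariance is positive at $\pi^*$ and is continuous in $L^1$.

Group $a$ has the same value of $\phi$ on $\mathcal D$ and $T_\beta\mathcal D$. By (1), a policy with regret below $\kappa_0$ has violation at least $\kappa_1\kappa_2(1-\beta)/2$ on one of them. Any positive $\kappa<\min\{\kappa_0,\kappa_1\kappa_2/2\}$ proves the claim.

*Part (ii).* Keep group $a$ as above, and give group $b$ the true profile $\ell$. Depending on the case, its recorded profile $\ell_\beta$ is

$$\beta\ell,\qquad1-\beta+\beta\ell,\qquad\frac{\beta\ell}{1-\ell+\beta\ell},\qquad\text{or}\qquad\ell\,(\beta+(1-\beta)\ell).$$

Each is strictly increasing and tends uniformly to $\ell$. For $\beta$ near one, Lemma 3 applied to $\ell_\beta$ gives a recorded density under which $\mathbf 1\{\ell_\beta\ge c\}$ has recorded rates $m^*$. For label flips, use it as the true density. For Type III, first divide it by $1-\ell+\beta\ell$ and normalize.

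The almost surely unique unconstrained maximizer of $\hat U$ now has recorded rates $m^*$ in both groups, so it is the plug-in policy. Its true rates in group $b$ are within $O(1-\beta)$ of $m^*$, and so lie in $W$ after increasing $\beta_0$. It has a finite threshold, so $t>f$ and $\mathrm{Cov}(\ell,\pi\mid Y=1)>0$. Lemma 1 gives $z\ne\hat z$, and (1) shows that the policy is unfair. ∎

### D.4 Proof of Theorem 2

*Part (i).* All consistent populations have the same law of $(X,G)$. By Theorem 1(i), they also have the same set $\mathcal F$ of fair policies. This set contains the constant $1/2$, since invariance makes $\Phi(\alpha,\frac12,\frac12)$ independent of $\alpha$.

Put $w=\gamma^+-\gamma^-$ and fix $\xi\in(0,1)$. Choose $\bar\pi$ in the convex hull of $\mathcal F$ with $H(\bar\pi)$ within $\xi^2$ of the supremum over that hull. For $\pi\in\mathcal F$, let

$$D=\mathbb E[(\pi-\bar\pi)(\gamma^+-c-w\bar\pi)].$$

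Expanding the quadratic gives $H(\bar\pi+\xi(\pi-\bar\pi))\ge H(\bar\pi)+\xi D-\xi^2/2$. Hence $D\le3\xi/2$.

Write a consistent profile as $\gamma=\gamma^+-wu$ with $0\le u\le1$. Then

$$U(\pi)-U(\bar\pi)=D+\mathbb E[w(\pi-\bar\pi)(\bar\pi-u)]\le\tfrac32\xi+\tfrac14\mathbb E[w],$$

because $(\pi-\bar\pi)(\bar\pi-u)\le(\pi-u)^2/4\le1/4$. The policy $\bar\pi$ is the mean of a finite lottery on $\mathcal F$. Letting $\xi\to0$ proves the bound.

For DP and TPR, $\mathcal F$ is convex and weakly compact, and $H$ is concave and continuous. An exact maximizer then exists in $\mathcal F$, and it satisfies $D\le0$.

*Upper bounds in parts (ii) and (iii).* Let $\hat{\mathcal D}$ arise from a regular $\mathcal D$ with retention $\beta'\in[\beta,1]$. Let $\pi^+$ and $\pi^-$ be optimal fair policies on $\mathcal D$ and $\hat{\mathcal D}$, respectively. Since the fair sets agree,

$$\Delta^+=U(\pi^+)-U(\pi^-)\ge0,\qquad\Delta^-=\hat U(\pi^-)-\hat U(\pi^+)\ge0.$$

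Their sum is $\mathbb E[(\pi^+-\pi^-)(\gamma-\hat\gamma)]$.

Both policies are threshold policies, and the constraint makes one group's threshold an increasing function of the other's. So the two policies are ordered pointwise. If $\pi^+\le\pi^-$, then $\Delta^+=\Delta^-=0$. Otherwise let $E=\{\pi^+>\pi^-\}$ and define

$$p=\mathbb E[\gamma\mathbf 1_E+c\mathbf 1_{E^c}\mid G=a],\qquad q=\mathbb E[\gamma\mathbf 1_E+c\mathbf 1_{E^c}\mid G=b].$$

Then $p,q\in[0,1]$ and $h-c=\Delta^+$. Also,

$$h-\hat h=(1-\beta)n_bq\ge(1-\beta')n_b\,\mathbb E[\gamma\mathbf 1_E\mid G=b]=\Delta^++\Delta^-,$$

so $c-\hat h\ge\Delta^-\ge0$.

For (ii), the plug-in regret $\Delta^+$ is thus at most $\max\{h-c:\hat h\le c,\ p,q\in[0,1]\}$. This linear program is solved by increasing $q$ first and then $p$. Its value is $c(1-\beta)/\beta$ if $c\le\beta n_b$, is $n_b(1-\beta)$ if $\beta n_b\le c\le n_a+\beta n_b$, and is $1-c$ otherwise. This is the stated minimum.

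For (iii), let $\mathcal D$ be the consistent population with the largest profile. It has retention $\beta'=\max\{\beta,\sup\hat\gamma_b\}$, and it is regular because this supremum is not attained. Every consistent population is a mixture of $\mathcal D$ and $\hat{\mathcal D}$. The regret of a fixed lottery is convex along this segment, so it is largest at an endpoint.

If $\Delta^++\Delta^-=0$, then $\pi^+$ has zero regret at both endpoints. Otherwise play $\pi^+$ with probability $\Delta^+/(\Delta^++\Delta^-)$, and $\pi^-$ with the remaining probability. At both endpoints the regret is

$$\frac{\Delta^+\Delta^-}{\Delta^++\Delta^-}\le\frac{(h-c)(c-\hat h)}{h-\hat h}.$$

*Lower bounds in parts (ii) and (iii).* Fix $p,q\in(0,1)$ with $\hat h<c<h$. Take a regular population whose profiles are uniformly within $\xi$ of $p$ and $q$, and apply retention $\beta$. Every policy has $t_g=s_g+O(\xi)$, so every fair policy has $s_a=s_b+O(\xi)$. Consequently,

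$$U=s_a(h-c)+O(\xi),\qquad\hat U=-s_a(c-\hat h)+O(\xi).$$

Accepting everyone and rejecting everyone are both fair. The plug-in policy has $\hat U\ge0$, so it has $s_a=O(\xi)$ and regret at least $h-c-O(\xi)$.

A lottery whose mean value of $s_a$ is $\bar s$ has worst-case regret at least

$$\max\{(1-\bar s)(h-c),\ \bar s(c-\hat h)\}-O(\xi)\ge\frac{(h-c)(c-\hat h)}{h-\hat h}-O(\xi).$$

Let $\xi\to0$, and then let $(p,q)$ approach the relevant maximizer.

Finally, the ratio in (iii) is at most $(h-\hat h)/4\le n_b(1-\beta)/4$. Equality holds when $q=1$ and $c=(h+\hat h)/2$, which is possible throughout the stated range. ∎

### D.5 Proof of Proposition 1

Throughout, $\hat U=U-\delta t_b$ and $\hat f_b=f_b+\eta(t_b-f_b)$.

*Part (i).* By D.2, a plug-in policy has $t_b\ge\hat f_b$, and hence $t_b\ge f_b$. Thus $f_a-f_b=\eta(t_b-f_b)\in[0,\eta]$. Repairing it on $\mathcal D$ with Lemma 2 gives $V(\mathcal D)\ge U(\hat\pi)-\eta B_b$.

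An optimal fair policy on $\mathcal D$ has $\hat f_b-f_a\in[0,\eta]$ and $t_b\ge\hat f_b$. Repairing it on $\hat{\mathcal D}$ gives

$$U(\hat\pi)\ge\hat U(\hat\pi)\ge V(\mathcal D)-\delta-\eta B_a.\tag{2}$$

*Part (ii).* First let $X=Y$ in both groups, so that $V=A$. Every policy that is fair on $\hat{\mathcal D}$ has $f_a\ge\eta t_b$. Hence

$$\hat U\le A_at_a+(A_b-\delta-\eta B_a)t_b.$$

For FPR, choose $c$ so that $A_b=\delta+\eta B_a$. Accepting only the qualified agents of group $a$ is then a plug-in policy. For EO, choose $c$ so that $A=\delta+\eta B_a$. Rejecting everyone is then a plug-in policy. Both choices of $c$ exist by the intermediate value theorem, and both policies have regret $\delta+\eta B_a$.

Next take $\beta$ so close to one that $\beta>c$ and $A_a\ge\eta B$. Let $X=Y$ in group $b$. In group $a$, let $X=1$ for all qualified agents and for a fraction $\eta$ of the unqualified agents, and let $X=0$ otherwise.

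Accepting exactly the agents with $X=1$ maximizes $\hat U$ and satisfies EO on $\hat{\mathcal D}$. Its true violation is $\eta$ and its true utility is $A-\eta B_a$. Every truly fair policy has $f_b=f_a\ge\eta t_a$, so its utility is at most $A_b+(A_a-\eta B)t_a\le A-\eta B$. By part (i), the plug-in regret is exactly $-\eta B_b$.

*Part (iii).* Let $\alpha_b<\alpha_a$, and let $X$ given $Y=y$ be $N(y\mu,1)$ in both groups, with $\mu>0$. This population is regular and has $\gamma_b<\gamma_a$. Fix $\beta<1$ close enough to one that $A_b>\delta+\eta B_a$.

As $\mu\to\infty$, the common threshold $\mu/2$ is fair and its utility tends to $A$. So $V\to A$, and the false positive rate of the true optimum tends to zero.

On the other hand, (2) and $\hat U\le A_a+A_bt_b$ show that the plug-in policy has

$$\liminf_{\mu\to\infty}t_b\ge\frac{A_b-\delta-\eta B_a}{A_b}>0.$$

Its rate $f_a=\hat f_b\ge\eta t_b$ stays bounded away from zero. For large $\mu$, its threshold on group $a$ is therefore strictly below that of the true optimum. ∎

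### D.6 Proof of Theorem 3

Put $\varepsilon=\sigma(1-\beta)$ and assume $\beta\ge(1+\alpha_b)/2$. Implied constants depend only on $c$, the shares and the recorded qualification rates.

*Common facts.* Between any two consistent populations, the constants $A_g,B_g$ and the rates and utility of every policy differ by $O(1-\beta)$. The values $V$ also differ by $O(1-\beta)$. To see this, take an optimal policy on one population and repair it on the other with Lemma 2. For EO, the extra hypothesis of that lemma holds because Type I bias preserves $t_b$ and the sign of $t_b-f_b$. For the upper bounds, it therefore suffices to bound the regret of a safe policy on one consistent population.

We use the elementary inequality

$$(1-\beta k)_+\le(1-k)_++(1-\beta)\qquad(k\ge0).\tag{3}$$

The supremum in the theorem is nonnegative. Indeed, if the feature equals the recorded label, the unconstrained optimum on $\hat{\mathcal D}$ is fair. Lower bounds are thus needed only where $\rho(\sigma)>0$.

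*Parts (i) and (ii), upper bound.* Let

$$\eta=\frac{(1-\beta)\alpha_b}{\beta(1-\alpha_b)},\qquad\lambda=\min\{1,2\varepsilon/\eta\}=\min\{1,\beta\sigma/\sigma_0\}.$$

All consistent populations arise by Type I bias from the one with the largest profile, which we call $\mathcal D^+$. By Lemma 1, a policy's false positive rates on them are $f_b^++e\,(t_b-f_b^+)$. Here $e$ does not depend on the policy, and it ranges over an interval $[0,\eta^+]$ with $\eta^+\le\eta$.

Let $\mathcal D^\circ$ be the population with $e=\eta^+/2$. Let $\pi^\circ$ be an optimal fair policy on it, with common false positive rate $f^\circ$. Consider the following policies.

| Policy | Bound on regret on $\mathcal D^\circ$ |
|---|---|
| $\lambda\pi^\circ$ | $(1-\lambda)A^\circ$ |
| $\lambda\pi^\circ+1-\lambda$ | $(1-\lambda)B^\circ$ |
| FPR only: $\pi^\circ$ on $a$, and $\lambda\pi^\circ+(1-\lambda)f^\circ$ on $b$ | $(1-\lambda)A_b^\circ$ |

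The first two bounds hold because $\pi^\circ$ has utility at most $A^\circ$, while the constants $0$ and $1$ have utilities $0$ and $A^\circ-B^\circ$. The third policy changes only $t_b$, and by at most $1-\lambda$.

Each policy is fair on $\mathcal D^\circ$ and has $|t_b-f_b^+|\le\lambda$. Its violation on any consistent population is thus at most $\lambda\eta/2\le\varepsilon$. Choose the best of these policies and apply (3).

*Parts (i) and (ii), lower bound.* Let $\sigma<\sigma_0$, so that $\varepsilon=O(1-\beta)$. Let $\mathcal D$ have $X=Y$ and qualification rates $\alpha_a$ and $\alpha_b/\beta$. Obtain $\hat{\mathcal D}$ from it with retention $\beta$.

For a safe policy, both $f_b$ and $\hat f_b=f_b+\eta(t_b-f_b)$ are within $\varepsilon$ of $f_a$. Hence $t_b-f_b\le2\varepsilon/\eta\le\sigma/\sigma_0$.

Its regret on $\mathcal D$ is $\sum_g\big(A_g(1-t_g)+B_gf_g\big)+O(1-\beta)$. For FPR, this is at least

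$$A_b(1-t_b)+Bf_b-O(1-\beta)\ge\min\{A_b,B\}(1-\sigma/\sigma_0)-O(1-\beta).$$

For EO we also have $|t_a-t_b|\le\varepsilon$, so $A_b$ can be replaced by $A$. These bounds hold for every safe policy on the same population, and hence for lotteries.

*Part (iii), upper bound.* Let $\hat{\mathbb E}$ denote expectation over the recorded qualified agents of group $b$, and put

$$d(\pi)=\hat{\mathbb E}(\pi-\hat t_b)_+=\hat{\mathbb E}(\hat t_b-\pi)_+.$$

Since $(\pi-\hat t_b)_+\le\pi(1-\hat t_b)$, we have $d(\pi)\le\hat t_b(1-\hat t_b)$. On any consistent population, the law of the qualified agents is the recorded law reweighted by $1/r\in[1,1/\beta]$. Therefore

$$|t_b-\hat t_b|=\frac{\big|\hat{\mathbb E}[(1/r-1)(\pi-\hat t_b)]\big|}{\hat{\mathbb E}[1/r]}\le\frac{1-\beta}{\beta}\,d(\pi).$$

A policy that is fair on $\hat{\mathcal D}$ is thus safe if $d(\pi)\le\beta\sigma$.

Let $\hat\pi$ be a plug-in policy, with common recorded true positive rate $\tau$. If $\tau\in\{0,1\}$, it is already safe. Otherwise put $\lambda=\min\{1,\beta\sigma/(\tau(1-\tau))\}$ and consider the following policies.

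| Policy | Bound on regret on $\hat{\mathcal D}$ |
|---|---|
| $\lambda\hat\pi$ | $(1-\lambda)A\tau$ |
| $\lambda\hat\pi+1-\lambda$ | $(1-\lambda)(B-A(1-\tau))$ |
| $\hat\pi$ on $a$, and $\lambda\hat\pi+(1-\lambda)\tau$ on $b$ | $(1-\lambda)B_b\tau$ |

The first two bounds use $\hat U(\hat\pi)\le A\tau$. The third policy changes only $\hat f_b$, raising it by at most $(1-\lambda)\tau$.

All three policies are fair on $\hat{\mathcal D}$ and have $d=\lambda\,d(\hat\pi)\le\beta\sigma$. The best of them has regret at most $\rho(\beta\sigma)$. By (3), this is at most $\rho(\sigma)+(1-\beta)$.

*Part (iii), lower bound.* Fix $\tau$ such that

$$\lambda=\frac{\sigma}{\tau(1-\tau)}<1,\qquad M=\min\{A\tau,\ B_b\tau,\ B-A(1-\tau)\}>0.$$

Let $\mathcal D$ have qualification rates $\alpha_a$ and $\alpha_b/\beta$. In each group, a fraction $\tau$ of the qualified agents have $X=1$, and everyone else has $X=0$. Obtain $\hat{\mathcal D}$ with the constant retention $r=\beta$. Accepting exactly the agents with $X=1$ is fair on $\mathcal D$, so $V(\mathcal D)\ge A\tau$.

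For $i\in\{0,1\}$, let $\mathcal D_i$ have the profile of $\mathcal D$ at $X=i$ and the recorded profile at $X=1-i$. Both populations are consistent. On $\mathcal D_i$, the fraction of the qualified agents of group $b$ who have $X=1$ is $\tau_i$, where

$$\tau_1=\frac{\tau}{\tau+\beta(1-\tau)},\qquad\tau_0=\frac{\beta\tau}{\beta\tau+1-\tau}.$$

Both $\tau_1-\tau$ and $\tau-\tau_0$ are at least $(1-\beta)\tau(1-\tau)$.

Take a safe policy and put $j=\pi_b(1)-\pi_b(0)$. Its true positive rate in group $b$ on $\mathcal D_i$ is $\pi_b(0)+\tau_ij$. Both values are within $\varepsilon$ of $t_a$, so $|j|\le\lambda$.

Write $t$ for its true positive rate in group $b$ on $\mathcal D$. Then $f_b=t-\tau j\ge t-\lambda\tau$. In both groups, $t_g\le\tau+(1-\tau)f_g$. Finally, $|t_a-t|\le\varepsilon$, and $\lambda<1$ implies $\varepsilon/(1-\tau)\le1-\beta$. The regret on $\mathcal D$ is therefore at least $L(t)-O(1-\beta)$, uniformly in $\tau$, where

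$$L(t)=A(\tau-t)+B_a\frac{(t-\tau)_+}{1-\tau}+B_b\max\Big\{0,\ t-\lambda\tau,\ \frac{t-\tau}{1-\tau}\Big\}.$$

The function $L$ is piecewise linear on $[0,1]$. Its values at the endpoints and breakpoints are:

| $t$ | $L(t)$ |
|---|---|
| $0$ | $A\tau$ |
| $\lambda\tau$ | $(1-\lambda)A\tau$ |
| $\tau$ | $(1-\lambda)B_b\tau$ |
| $1-\lambda(1-\tau)$ | $(1-\lambda)(B-A(1-\tau))$ |
| $1$ | $B-A(1-\tau)$ |

Hence $L\ge(1-\lambda)M$. This bound holds for every safe policy on the same population, and so for lotteries. Taking the supremum over $\tau$ proves the lower bound.

If $A\le B$, then $B-A(1-\tau)\ge B\tau\ge B_b\tau$. In that case,

$$\rho(\sigma)=\min\{A,B_b\}\,\sup_{0<\tau<1}\Big(\tau-\frac{\sigma}{1-\tau}\Big)_+=\min\{A,B_b\}\,(1-2\sqrt\sigma)_+.\qquad∎$$
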